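\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Ll}{\mathscr{L}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cut}[1]{\|#1\|_{\square}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sink}{Sink}

\title{\bf On the local minima of co-clustering with entropic optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-based co-clustering groups the rows and columns of a matrix by variational EM, which often stops at poor local optima. Mena (2026) observed that it performs much better when the E-step solves an entropic optimal transport problem. We study all local minima of the underlying finite-sample loss, with squared error and uniform marginals.

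We first characterize them for identifiable block models with classes of equal size, when the regularization is small relative to the signal and large relative to the noise. Every local minimum lies near a reduced equitable partition of the block matrix, and every such partition has one nearby. Thus for almost every block matrix all local minima approximately recover the classes, while planted partition models have superexponentially many that do not. In the same regime, a fixed linear term added to the loss removes the bad minima for every block matrix.

Our main result assumes no model. Take any matrix with entries in $[-1,1]$, fit $K=2^R$ classes per side, and use a linear term and a regularization that depend only on $K$. Then every local minimum approximates the matrix to within $O((\log K)^{-1/3})$ in cut norm. Even the best co-clustering can have error of order $(\log K)^{-1/2}$. As a consequence, when $K$ grows slowly, all local minima are consistent for every dense graphon.
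\end{abstract}

\section{Introduction}

Co-clustering, the simultaneous grouping of the rows and columns of a data matrix, is a standard tool in genomics, text analysis and the study of networks. In its model-based form one fits a latent block model by variational EM \citep{govaert}. The objective is nonconvex. Most of the available theory concerns either its global optimum or iterations started close to the truth, and so says little about what a run from an arbitrary starting point will find.

\citet{mena} proposes to improve such landscapes by prescribing the mass of each class, which turns the E-step into an entropic optimal transport problem. For Gaussian mixtures he excludes one family of bad stationary points, and he lists a characterization of local optima as an open problem. His co-clustering algorithm, Sinkhorn VEM, clearly outperforms variational EM in experiments but comes without theory.

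We determine what the transport constraints achieve in co-clustering. In block models with equal class sizes, low noise and suitable regularization, they leave exactly one obstruction, the \emph{equitable partitions} of the block matrix. This obstruction disappears when a fixed matrix, which we call a \emph{tilt}, is added in the M-step. With enough fitted classes, the constraints and a tilt together control every local minimum for every bounded matrix: each one is a weakly regular fractional partition in the sense of \citet{fk}.

Section \ref{sec:loss} defines the loss and derives its optimality conditions. Section \ref{sec:alg} shows that a damped Sinkhorn VEM reaches points that satisfy them. Section \ref{sec:block} treats block models and Section \ref{sec:free} treats arbitrary bounded matrices. Section \ref{sec:disc} discusses limitations. Proofs are in the appendices.

\subsection{Related Work}

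Sinkhorn EM was analyzed for mixtures by \citet{mena20} and \citet{mena}. It responds to the spurious maxima of the mixture likelihood found by \citet{jin}. That balance constraints can simplify a landscape is also seen in \citet{luo}, where the balanced $k$-means objective has no spurious minima once the noise is averaged out, and in the analysis of modularity by \citet{bhamidi}.

The closest landscape result for block models is that of \citet{sarkar}. They analyze mean-field inference with two equal classes and show that the uninformative solution is a local optimum when the parameters are estimated. For more classes they conjecture exponentially many stationary points. Theorem \ref{thm:class} identifies the general form of their uninformative solution for our constrained loss. \citet{zz} and \citet{liu} obtain optimal error rates from a good initialization. \citet{choi} prove consistency of globally optimal co-clusterings without a block model, and \citet{queric} and \citet{dufour} study transport-based block estimators with one free marginal. We know of no earlier accuracy guarantee for all local minima of a variational block-model objective on arbitrary bounded matrices.

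We borrow several ideas. The link between doubly stochastic matrices and equitable partitions comes from the theory of fractional isomorphism \citep{rsu,grohe}. The tilt contributes a co-optimal transport term \citep{coot}. Averaging second-order conditions over spare coordinates resembles the analysis of low-rank semidefinite programs by \citet{mei}, and information-theoretic arguments for regularity appear in \citet{tao}. Classical proofs of regularity lemmas improve a partition by large moves, which refine it. Theorem \ref{thm:free} uses only infinitesimal moves, at a fixed number of classes.

\subsection{Preliminaries}

For matrices of equal size, $\ip{X}{X'}$ is the \emph{average} of the entrywise products and $\|X\|^2=\ip XX$. We write $\|X\|_\infty$ for the largest absolute entry, $\|X\|_F$ and $\|X\|_{op}$ for the usual Frobenius and operator norms, and $|x|$ for the Euclidean norm. The cut norm of an $N\times M$ matrix is
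\[
\cut X=\max\{\ip{X}{uv^\top}:u\in[-1,1]^N,\ v\in[-1,1]^M\}.
\]
The constants $c_0,c_1,\ldots$ and those in $O(\cdot)$ are absolute.

The data are $Y\in\RR^{N\times M}$, and we fit $K$ row classes and $G$ column classes. Row responsibilities range over the transport polytope $\mathcal U$ of nonnegative $N\times K$ matrices with row sums $1$ and column sums $N/K$. Column responsibilities range over the analogous set $\mathcal V$ of $M\times G$ matrices. The block means are given by the bilinear map
\[
T=T(U,V)=\frac{KG}{NM}\,U^\top YV ,
\]
and the fitted matrix is $UTV^\top$. The error relative to a target $Y^0$ is
\[
\mathcal E(Y^0)=\frac1{NM}\sum_{i,j,k,g}U_{ik}V_{jg}\,(Y^0_{ij}-T_{kg})^2\ \ge\ \|Y^0-UTV^\top\|^2 .
\]

\section{The entropic optimal transport loss}\label{sec:loss}

For a nonnegative matrix $U$ with $N$ rows let $h(U)=N^{-1}\sum_{i,k}U_{ik}\log U_{ik}$. Fix $\eps>0$ and a tilt $\Gamma\in\RR^{K\times G}$, and consider
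\begin{equation}\label{eq:elbo}
\frac1{2NM}\sum_{i,j,k,g}U_{ik}V_{jg}(Y_{ij}-\theta_{kg})^2+\eps h(U)+\eps h(V)-\ip\Gamma\theta
\end{equation}
over $\theta\in\RR^{K\times G}$ and $(U,V)\in\mathcal U\times\mathcal V$. When $N=M$, $\Gamma=0$ and $\eps=\sigma^2/N$, this is an affine rescaling of the objective that Sinkhorn VEM minimizes for the Gaussian latent block model with fixed variance $\sigma^2$ and uniform weights.

The optimal $\theta$ is $\Theta=T(U,V)+\Gamma$. Substituting it and dropping a constant gives our loss,
\begin{equation}\label{eq:loss}
\Ll(U,V)=-\tfrac12\|T(U,V)+\Gamma\|^2+\eps h(U)+\eps h(V).
\end{equation}
The tilt only guides the optimization. The reported block means are always $T$.

\begin{definition}
A pair $(U,V)$ is \emph{stable} if its entries are positive and, within $\mathcal U\times\mathcal V$, the gradient of $\Ll$ vanishes there and the Hessian is positive semidefinite.
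\end{definition}

Call a matrix \emph{tangent} if all its row and column sums vanish, and put $\chi_U(H)=N^{-1}\sum_{i,k}H_{ik}^2/U_{ik}$. Define $\chi_V$ likewise.

\begin{proposition}\label{prop:basic}
Every local minimum of $\Ll$ is stable. At a stable point, for all $\tilde U\in\mathcal U$ and all tangent $H\in\RR^{N\times K}$ and $H'\in\RR^{M\times G}$,
\begin{align}
\eps\big(h(U)-h(\tilde U)\big)&\le\ip{\Theta}{T(U-\tilde U,V)},\label{eq:F}\\
\|T(H,V)\|^2&\le\eps\chi_U(H),\label{eq:S1}\\
2|\ip{\Theta}{T(H,H')}|&\le\eps\chi_U(H)+\eps\chi_V(H').\label{eq:S2}
\end{align}
The column versions of \eqref{eq:F} and \eqref{eq:S1} also hold.
\end{proposition}

\section{Algorithmic aspects: damped Sinkhorn VEM}\label{sec:alg}

Let $\Sink$ rescale the rows and columns of a positive matrix so that it lies in $\mathcal U$ or $\mathcal V$. With powers, exponentials and the product $\circ$ taken entrywise, one iteration computes $\Theta=T(U,V)+\Gamma$ and sets
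\begin{equation}\label{eq:alg}
U^+=\Sink\Big(U^{1-\rho}\circ\exp\frac{\rho\,YV\Theta^\top}{\eps M}\Big),\qquad
V^+=\Sink\Big(V^{1-\rho}\circ\exp\frac{\rho\,Y^\top U\Theta}{\eps N}\Big).
\end{equation}
For $\rho=1$ these are the two transport E-steps. The next statement follows from standard results, and it lets each theorem below be read as a statement about the output of the algorithm.

\begin{proposition}\label{prop:alg}
Given $Y,\Gamma,\eps$, there is $\rho_0>0$ such that for each $\rho\in(0,\rho_0)$ and Lebesgue-almost every starting point in $\mathcal U\times\mathcal V$, the iterates \eqref{eq:alg} converge to a stable point.
\end{proposition}

\section{On stationary points in block models}\label{sec:block}

In this section
\begin{equation}\label{eq:model}
Y=ZBW^\top+E,\qquad \|B\|_\infty\le1,\qquad \eta:=\cut E,
\end{equation}
where $Z\in\{0,1\}^{N\times K_*}$ and $W\in\{0,1\}^{M\times G_*}$ are the true membership matrices. No distribution is assumed for $E$, but two examples are useful.
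\begin{itemize}
\item For independent $\mathcal N(0,\sigma^2)$ noise, $\eta\le\|E\|_{op}/\sqrt{NM}=O(\sigma/\sqrt{\min(N,M)})$ with high probability.
\item If $pY$ is the adjacency matrix of a graph with independent edges of probabilities $pB_{ab}$, and $Np\ge1$, then $\eta=O((Np)^{-1/2})$ with high probability. This follows from Bernstein's inequality and a union bound.
\end{itemize}
Our noise conditions will not involve $N$ or $M$, so they cover graphs of large constant average degree. We describe a solution by its confusion matrices
\[
A=\frac KN\,U^\top Z,\qquad C=\frac GM\,W^\top V .
\]

\subsection{A characterization of the local minima}\label{sub:equal}

Here and in Section \ref{sub:tilt} we assume that $K=K_*$ and $G=G_*$, that the true classes on each side have equal sizes, and that $B$ has distinct rows and distinct columns. Then $A$ and $C$ are doubly stochastic. We identify a partition of $\{1,\ldots,K\}$ with the symmetric matrix $P$ that averages over its parts, and a partition of $\{1,\ldots,G\}$ with the analogous matrix $Q$.

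\begin{definition}
The pair $(P,Q)$ is \emph{equitable} if $PB=BQ$. In that case we write $\bar B=PB=BQ=PBQ$. The pair is \emph{reduced} if, in addition, rows of $\bar B$ in different parts are different, and so are columns in different parts.
\end{definition}

Equitability means that each submatrix of $B$ cut out by the two partitions has constant row sums and constant column sums. The pair $(I,I)$ is always reduced and equitable, and it represents the true co-clustering.

To measure conditioning, let $\delta$ be the smallest nonzero number among the following:
\begin{itemize}
\item the number $1$;
\item the Euclidean distances between two rows of $BQ$, or two columns of $PB$, over all partitions $P,Q$;
\item the singular values of $B-PBQ$, over all equitable pairs.
\end{itemize}
Put $\kappa=2KG/\delta$. With $c_0$ a sufficiently large absolute constant, we require
\begin{equation}\label{eq:window}
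\eta^{1/3}\le\eps\le\kappa^{-c_0}.
\end{equation}
For Gaussian noise this $\eps$ is much larger than the value $\sigma^2/N$ given by the likelihood, so it amounts to inflating the working variance.

\begin{theorem}\label{thm:class}
In the setting of this subsection, let $\Gamma=0$ and assume \eqref{eq:window}.
\begin{itemize}
\item[(a)] For every stable point there is a reduced equitable pair such that, after relabeling the fitted classes,
\begin{equation}\label{eq:near}
\|A-P\|_\infty+\|C-Q\|_\infty\le\eps^{1/7}.
\end{equation}
\item[(b)] For every reduced equitable pair, $\Ll$ has a local minimum satisfying \eqref{eq:near}.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:generic}
Suppose in addition that $(I,I)$ is the only equitable pair. Then every stable point satisfies, after relabeling,
\begin{equation}\label{eq:recover}
\|A-I\|_\infty+\|C-I\|_\infty\le\eps^2 .
\end{equation}
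If moreover $\|E\|_{op}\le\eps^3\sqrt{NM}$, the stable point is unique up to relabeling, so every local minimum is global.
\end{corollary}

The corollary applies whenever $B$ has distinct row sums, and hence to almost every $B$. If the row means and the column means of $B$ are each separated by $s\le1$, then $\delta\ge s$. At the other extreme is the planted partition $B=q\mathbf 1\mathbf 1^\top+(p-q)I$, for which $\delta\ge|p-q|/K$. Here $(P,P)$ is reduced and equitable for \emph{every} partition $P$. The number of inequivalent local minima is therefore at least the $K$-th Bell number.

The corollary fails without the transport constraints, by the construction of \citet{jin}. Take $K=3$, $G=1$, $E=0$ and $B=(-1,-0.8,1)^\top$. With free column sums, minimizing \eqref{eq:elbo} over $U$ gives $-\frac\eps3\sum_a\log\sum_k e^{-(B_a-\theta_k)^2/2\eps}$. On the boundary of the cube of half-width $0.1$ about $\theta=(-0.9,1,1)$, this exceeds its value at the center by at least $\frac\eps3\log2-o(\eps)$. For small $\eps$ the cube thus contains a local minimum that merges two true classes.

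\subsection{Removing the equitable minima}\label{sub:tilt}

At an equitable pair, separating merged row classes is useless until the merged column classes are separated, and conversely. Doing both at once gains only at fourth order, while the entropy cost is of second order. A tilt makes the gain second order.

\begin{theorem}\label{thm:tilt}
In the setting of Section \ref{sub:equal}, assume \eqref{eq:window} and let $\Gamma_{kg}=\sqrt\eps\,kg$ for $1\le k\le K$ and $1\le g\le G$. Then every stable point satisfies \eqref{eq:recover} after relabeling.
\end{theorem}

No assortativity or rank condition is placed on $B$. The stable points may have different values of the tilted loss, but all of them recover the classes.

\subsection{Unequal and unknown class sizes}

Unequal weights are the case in which \citet{mena} saw little benefit from transport. They can be handled by fitting more classes, all of the same mass.

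\begin{theorem}\label{thm:over}
Assume \eqref{eq:model} with arbitrary class sizes and $K_*,G_*\le K_0$. Let $K=G\ge\max(2,K_0^2)$, $\Gamma_{kg}=kg/K^2$ and $\eta^{1/3}\le\eps\le K^{-c_0}$. Then every stable point satisfies
\[
\mathcal E(ZBW^\top)\le 11K_0^2/K .
\]
\end{theorem}

This theorem needs no separation between the rows or columns of $B$.

\section{Analysis of an arbitrary bounded matrix}\label{sec:free}

We now drop the block model.

\begin{theorem}\label{thm:free}
Let $Y$ be any matrix with entries in $[-1,1]$. Let $K=G=2^R$ with $R\ge1$, label the classes by $k,g\in\{-1,1\}^R$, and set $\Gamma_{kg}=\sqrt\eps\;k\cdot g$. Then every stable point, and in particular every local minimum, satisfies
\[
\cut{Y-UTV^\top}\le c_1\Big(\sqrt\eps+\frac1{R\eps}\Big).
\]
For $\eps=R^{-2/3}$ the bound is $2c_1(\log_2K)^{-1/3}$.
\end{theorem}

The bound does not depend on $N$ or $M$. The mechanism is as follows. The transport constraint makes the label uniform on the cube, so different coordinates of the label cannot all encode the same feature of the data. This limits the mutual information between a row and its label to $6/\eps$, whatever $R$ is. Most directions of the cube are then unused. If the residual had a large correlation with some $uv^\top$, writing $u$ and $v$ into a common unused direction would decrease the loss. The difficulty is to do so while preserving both marginals exactly. We achieve this by exchanging mass between two rows drawn from the same fitted class.

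\begin{corollary}\label{cor:oracle}
In Theorem \ref{thm:free} take $\eps=R^{-2/3}$. Let $Y^0$ be any $N\times M$ matrix, and let $F$ be any $N\times M$ matrix with entries in $[-1,1]$ and at most $K_0$ distinct rows. Every stable point satisfies
\[
\mathcal E(Y^0)\le\|Y^0-F\|^2+4c_1K_0R^{-1/3}+2(K+K_0)\cut{Y-Y^0}.
\]
\end{corollary}

With $Y^0=Y$, the \emph{worst} local minimum fits the data as well as the \emph{best} co-clustering with $K_0$ row classes of any sizes, up to $O(K_0R^{-1/3})$.

Next let $Y$ be the adjacency matrix of a graph on $N$ vertices sampled from a measurable graphon $f:[0,1]^2\to[0,1]$, and let $Y^0$ hold the edge probabilities. Then $\cut{Y-Y^0}=O_P(N^{-1/2})$, and $f$ is an $L^2$ limit of step functions. So if $K\to\infty$ and $K=o(\sqrt N)$, the supremum of $\mathcal E(Y^0)$ over all local minima tends to zero in probability.

Both the logarithmic rate and the presence of a tilt are necessary in Theorem \ref{thm:free}.

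\begin{proposition}\label{prop:lower}
(a) For every $K=G\ge2$ there is a matrix with entries in $[-1,1]$ such that $\cut{Y-UTV^\top}\ge c_2(\log K)^{-1/2}$ for all $(U,V)\in\mathcal U\times\mathcal V$, where $c_2>0$.

(b) If $\Gamma=0$ and $Y$ is a $\pm1$ checkerboard with even side lengths, then for all $K,G,\eps$ there is a local minimum with $\cut{Y-UTV^\top}=1$.
\end{proposition}

For hard partitions the rate in (a) is due to \citet{cf}. Our short proof for fractional ones uses a variant of an example of \citet{ls}.

\section{Discussion and future directions}\label{sec:disc}

In the regime \eqref{eq:window}, transport constraints remove all bad local minima of a balanced block model except those caused by equitable partitions, and a tilt removes these. With enough classes the same two devices work for every bounded matrix.

The results have several limitations. The block-model theorems need an inflated working variance, and we prove nothing about recovery at the variance given by the likelihood. Their polynomial noise conditions are far from the thresholds that spectral methods attain, so their content is the description of the landscape. Proposition \ref{prop:alg} gives no bound on the number of iterations. We treat only squared error. Finally, the best exponent in Theorem \ref{thm:free} lies between $1/3$ and $1/2$, and we do not know its value.

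\appendix

\section{Proof of results in Sections \ref{sec:loss} and \ref{sec:alg}}

\subsection{Proof of Proposition \ref{prop:basic}}

Suppose $U$ has a zero entry. Moving it a fraction $t$ towards the constant matrix $1/K$ changes $h(U)$ by a positive multiple of $t\log t$ plus terms of order $t$. It changes the rest of $\Ll$ by terms of order $t$. The same holds for $V$. So local minima are positive, and hence stable.

At a stable point, $U$ is a critical point of the concave function $\tilde U\mapsto\ip\Theta{T(\tilde U,V)}-\eps h(\tilde U)$, with $\Theta$ held fixed. It is therefore a maximizer, which is \eqref{eq:F}. The second derivative of $\Ll$ in the direction $(H,H')$ is
\begin{equation}\label{eq:hess}
\eps\chi_U(H)+\eps\chi_V(H')-\|T(H,V)+T(U,H')\|^2-2\ip\Theta{T(H,H')}.
\end{equation}
Taking $H'=0$ gives \eqref{eq:S1}. Dropping the squared norm and using $\pm H'$ gives \eqref{eq:S2}.\qed

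\subsection{Proof of Proposition \ref{prop:alg}}

Write $x=(U,V)$, $\mathsf h(x)=h(U)+h(V)$ and $\Ll=\eps\mathsf h-\Psi$, where $\Psi$ is a polynomial. All derivatives are taken within $\mathcal U\times\mathcal V$. The function $\mathsf h$ is strongly convex, and $\zeta=\nabla\mathsf h(x)$ is an analytic diffeomorphism from the relative interior onto the tangent space, with a Lipschitz inverse $x(\zeta)$. In these coordinates \eqref{eq:alg} reads
\[
\zeta^+=(1-\rho)\zeta+\frac\rho\eps\nabla\Psi(x(\zeta))=\zeta-\frac\rho\eps\nabla\Ll(x(\zeta)).
\]
Since $\nabla\Psi$ is bounded and Lipschitz on the polytope, for small $\rho$ this map has an invertible Jacobian everywhere and bounded orbits. Each orbit $x_t$ thus stays in a compact subset of the relative interior.

Let $D$ be the Bregman divergence of $\mathsf h$. There is $L$ such that $\Ll(y)\le\Ll(x)+\nabla\Ll(x)\cdot(y-x)+LD(y,x)$ for all positive $x,y$. The point $x^+$ minimizes $\nabla\Ll(x)\cdot(y-x)+(\eps/\rho)D(y,x)$. So for $\rho<\eps/L$ each step decreases $\Ll$ by at least a constant times $|x^+-x|^2$. Along an orbit, $|\nabla\Ll(x)|$ is at most a constant times $|x^+-x|$.

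These are the strong descent conditions under which a bounded sequence for a real-analytic function converges \citep[Theorem 3.2]{absil}. The limit is stationary because $\zeta^+-\zeta\to0$. If it is not stable, the Jacobian $I-(\rho/\eps)\nabla^2\Ll\,(\nabla^2\mathsf h)^{-1}$ has an eigenvalue larger than $1$ there. For a $C^1$ map with everywhere invertible Jacobian, the points whose orbits converge to such fixed points form a null set \citep[Theorem 2]{lee}.\qed

\section{Proof of results in Section \ref{sec:block}}

For Theorem \ref{thm:over} we set $\kappa=K$. We write $a\lesssim b$ if $a\le\kappa^cb$ for an absolute $c$ that does not depend on $c_0$, and $O_\kappa(b)$ for a number or matrix of size $\lesssim b$. The constant $c_0$ is chosen last, so any fixed positive power of $\eps$ absorbs these factors. In all cases $\eta\le\eps^3$ and $\|\Gamma\|_\infty\le1$, so
\[
T=ABC+O_\kappa(\eta),\qquad\|\Theta\|_\infty\lesssim1 .
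\]
For any matrix $X$ put $X[a,a';b,b']=X_{ab}-X_{ab'}-X_{a'b}+X_{a'b'}$.

\subsection{Auxiliary results}

A \emph{$w$-circulation} for $A$ is a matrix of the same size as $A$, with entries in $[-1,1]$ and zero row and column sums, supported where $A_{ka}\ge w$. Circulations for $C$ are defined in the same way.

\begin{lemma}\label{lem:test}
Let $(U,V)$ be stable and $\eps^{1/3}\le w\le1$. If $X$ and $X'$ are $w$-circulations for $A$ and $C$, then
\[
\|XBC\|^2+\|ABX'\|^2+|\ip\Theta{XBX'}|\lesssim\eps/w .
\]
\end{lemma}

\begin{proof}
Let $\bar U\in\mathcal U$ be obtained by averaging the rows of $U$ within each true class. Since $(U-\bar U)^\top Z=0$, inequality \eqref{eq:F} gives $h(U)-h(\bar U)\lesssim\eta/\eps\le\eps^2$. The left side is the average over $i$ of the relative entropy of row $U_i$ with respect to $\bar U_i$.

Call $i$ good if $\max_k|U_{ik}-\bar U_{ik}|\le w/2K$. By the inequalities of Pinsker and Markov, the number of other rows is $\lesssim N\eps^2/w^2\le Nw\eps$, and so is at most $Nw/2K$.

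Let true class $a$ have $N_a$ rows, of which $n_a$ are good. If $A_{ka}\ge w$, then $N_a\ge Nw/K$, and hence $n_a\ge N_a/2$. Also $\bar U_{ik}=A_{ka}N/(KN_a)\ge w/K$ on this class, so $U_{ik}\ge\bar U_{ik}/2$ on its good rows.

Set $H_{ik}=X_{ka}N/(Kn_a)$ for good $i$ in class $a$, and $H_{ik}=0$ otherwise. Then $H$ is tangent, and
\[
\frac KNH^\top Z=X,\qquad\|H\|_\infty\le\frac2w,\qquad\chi_U(H)\le\frac4K\sum_{k,a}\frac{X_{ka}^2}{A_{ka}}\lesssim\frac1w .
\]
Construct $H'$ from $X'$ in the same way. Then $T(H,V)$, $T(U,H')$ and $T(H,H')$ equal $XBC$, $ABX'$ and $XBX'$ up to $O_\kappa(\eta/w^2)$. Since $\eta/w^2\le\eps$, the claim follows from \eqref{eq:S1} and \eqref{eq:S2}.
\end{proof}

We will apply the lemma to $X=(e_k-e_{k'})(e_a-e_{a'})^\top$ and $X'=(e_b-e_{b'})(e_g-e_{g'})^\top$. When these are $w$-circulations, it gives
\begin{equation}\label{eq:four}
\big|\Theta[k,k';g,g']\;B[a,a';b,b']\big|\lesssim\eps/w .
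\end{equation}

Now take the setting of Section \ref{sub:equal} and fix a reduced equitable pair. Put $\Delta=B-\bar B$, so that $P\Delta=0$ and $\Delta Q=0$. Let $\ell_A$ be the sum of the entries of $A$ outside the diagonal blocks of $P$, and define $\ell_C$ likewise. Set
\[
\ell=\ell_A+\ell_C,\qquad d^2=\|A-P\|^2+\|C-Q\|^2,\qquad\gamma=\delta^2/(2KG).
\]

\begin{lemma}\label{lem:leak}
For every $(U,V)\in\mathcal U\times\mathcal V$ we have $AP=P+O_\kappa(\ell_A)$ and $A^\top P=P+O_\kappa(\ell_A)$. Moreover,
\begin{align}
\ip{\bar B}{A\bar B-\bar B}&\le-\gamma\ell_A,\label{eq:leak}\\
|\ip{\bar B}{A\Delta C}|&\lesssim\ell_A\|\Delta C\|,\label{eq:cross}\\
\eps\big(h(U)-h(ZP)\big)&\ge\tfrac\eps2\|A-P\|^2-\sqrt\eps\,\ell_A-\eps^3.\label{eq:ent}
\end{align}
The column versions also hold.
\end{lemma}

\begin{proof}
The first two statements hold because $A$ is doubly stochastic and the rows of $P$ agree within each part. Double stochasticity also gives
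\[
\ip{\bar B}{\bar B-A\bar B}=\frac1{2KG}\sum_{k,a}A_{ka}|\bar B_k-\bar B_a|^2 .
\]
Rows of $\bar B=BQ$ in different parts are at least $\delta$ apart, which proves \eqref{eq:leak}. Since $\bar B=P\bar B$ and $P\Delta=0$, we have $\ip{\bar B}{A\Delta C}=\ip{(A^\top P-P)\bar B}{\Delta C}$. This proves \eqref{eq:cross}.

For \eqref{eq:ent}, note that $h(ZP)=h(P)$, and that $h(U)\ge h(A)$ by convexity. Inside the diagonal blocks, use that $x\log x$ is $1$-strongly convex on $[0,1]$ and expand around $P_{ka}=P_{kk}$. The linear terms in row $k$ add up to $-(1+\log P_{kk})$ times the off-block mass of that row, so their total is at least $-\ell_A$. Outside the blocks, use $x^2\le x$ and $x\log x\ge-tx-e^{-t}$ with $t=3\log(1/\eps)$. This yields
\[
h(A)-h(P)\ge\tfrac12\|A-P\|^2-(t+2)\ell_A-K\eps^3,
\]
which implies \eqref{eq:ent}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:class}(a)}

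We allow any tilt with $\|\Gamma\|\lesssim\sqrt\eps$, so that the argument also serves Theorem \ref{thm:tilt}. When we relabel the fitted classes we permute $\Gamma$ accordingly. Let $w=\eps^{1/3}$, and write $\approx$ for equality up to $O_\kappa(w)$.

\emph{Step 1: finding the equitable pair.} By Birkhoff's theorem, $A$ is a convex combination of at most $K^2$ permutation matrices. Call those of weight at least $w$ heavy, and relabel so that the heaviest is $I$. For heavy $\Pi$, the matrix $\Pi-I$ is a $w$-circulation, so $\Pi BC\approx BC$ by Lemma \ref{lem:test}.

Let $P_1$ average over the orbits of the group generated by the heavy permutations. Two indices in one orbit are joined by at most $K$ steps of heavy permutations or their inverses, and the light permutations have total weight $\lesssim w$. Hence
\[
BC\approx P_1BC,\qquad AP_1\approx P_1\approx P_1A .
\]
In the same way we obtain $Q_1$ with $AB\approx ABQ_1$ and $CQ_1\approx Q_1\approx Q_1C$.

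Multiplying $BC\approx P_1BC$ by $Q_1$ gives $BQ_1\approx P_1BQ_1$. Rows of $BQ_1$ in one part of $P_1$ are thus less than $\delta$ apart, so they are equal. Therefore $BQ_1=P_1BQ_1$, and by symmetry $P_1B=P_1BQ_1$. Call this matrix $\bar B$. We get $BC\approx P_1BC=\bar BC\approx\bar B$, and likewise $AB\approx A\bar B\approx\bar B$.

Merge the parts of $P_1$ on which $\bar B$ has equal rows, and do the same for columns, to obtain $(P,Q)$. Then $PB=PP_1B=P\bar B=\bar B$, and similarly $BQ=\bar B$. So $(P,Q)$ is reduced and equitable, and
\[
\ell+\|A\Delta\|+\|\Delta C\|\lesssim w .
\]
The pseudoinverse of $\Delta$ satisfies $\|\Delta^+\|_{op}\le1/\delta$, and $A\Delta C=(A\Delta)\Delta^+(\Delta C)$. It follows that
\begin{equation}\label{eq:quad}
\|A\Delta C\|\lesssim w^2,\qquad T=A\bar BC+A\Delta C+O_\kappa(\eta)=\bar B+O_\kappa(\ell+w^2).
\end{equation}

\emph{Step 2: the confusion matrices are close to $(P,Q)$.} Apply \eqref{eq:F} with $\tilde U=ZP$. Since $(A-P)B=(A\bar B-\bar B)+A\Delta$,
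\[
\eps\big(h(U)-h(ZP)\big)\le\ip{\Theta C^\top}{A\bar B-\bar B}+\ip\Theta{A\Delta C}+O_\kappa(\eta).
\]
We have $\Theta C^\top\approx\bar B$, so by Lemma \ref{lem:leak} the first term is at most $-\gamma\ell_A+O_\kappa(w\ell)$. By \eqref{eq:cross} and \eqref{eq:quad}, the second is $O_\kappa\big(w\ell+(w^2+\|\Gamma\|)\|A\Delta C\|\big)$. Now use \eqref{eq:ent}, add the column version, and absorb the terms $O_\kappa(w\ell)$ into $\gamma\ell$. The result is
\begin{equation}\label{eq:key}
\ell+\eps d^2\lesssim(w^2+\|\Gamma\|)\,\|A\Delta C\|+\eps^3 .
\end{equation}
For $\Gamma=0$ the right side is $\lesssim\eps^{4/3}$. Hence $d\lesssim\eps^{1/6}$, which gives \eqref{eq:near}.\qed

\subsection{Proof of Theorem \ref{thm:class}(b)}

Fix a reduced equitable pair and let $r=\eps^{3/4}$. Consider the compact set of $(U,V)$ with $d\le r$. On it $\ell\lesssim r$, $\Delta C=\Delta(C-Q)=O_\kappa(r)$ and $A\Delta C=(A-P)\Delta(C-Q)=O_\kappa(r^2)$. Decompose
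\[
ABC-\bar B=(A\bar B-\bar B)+(\bar BC-\bar B)+(AP-P)\bar B(QC-Q)+A\Delta C .
\]
The first two terms are $O_\kappa(\ell)$ and the third is $O_\kappa(\ell^2)$. By \eqref{eq:leak} and \eqref{eq:cross},
\[
\tfrac12\|ABC\|^2\le\tfrac12\|\bar B\|^2-\gamma\ell+O_\kappa(r\ell+r^4).
\]
Combine this with \eqref{eq:ent} and its column version. As $\eta\le\eps^3=r^4$, we obtain
\[
\Ll(U,V)-\Ll(ZP,WQ)\ge\tfrac\eps2d^2-O_\kappa(\eps^3).
\]
The right side is positive when $d=r$. A minimizer over the compact set therefore has $d<r$. It is a local minimum of $\Ll$ and satisfies \eqref{eq:near}.\qed

\subsection{Proof of Corollary \ref{cor:generic}}

For the pair $(I,I)$ we have $\Delta=0$. Then \eqref{eq:key} gives $\ell\le\eps^2$, and \eqref{eq:recover} follows.

For uniqueness, consider the convex set of positive $(U,V)$ with $\ell\le\eps^2$, and let $z_i$ be the true class of row $i$. For tangent $H$, the Cauchy--Schwarz inequality gives
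\[
\frac1N\sum_{i,k}|H_{ik}|\le\frac2N\sum_i\sum_{k\ne z_i}|H_{ik}|\le2\eps\sqrt{\chi_U(H)} .
\]
Also $\|H\|_F^2\le N\chi_U(H)$. Use the first bound for the signal and the second for the noise. This shows that $\|T(H,V)\|\lesssim\eps\sqrt{\chi_U(H)}$, similarly for columns, and $\|T(H,H')\|\lesssim\eps^2\sqrt{\chi_U(H)\chi_V(H')}$.

So \eqref{eq:hess} is positive definite throughout the set, which therefore contains at most one stationary point. Every stable point, including the global minimizer, lies in the set after relabeling.\qed

\subsection{Proof of Theorem \ref{thm:tilt}}

Take $(P,Q)$ from the proof of Theorem \ref{thm:class}(a). If $(P,Q)=(I,I)$, then $\Delta=0$ and \eqref{eq:key} gives \eqref{eq:recover}.

Suppose otherwise. Then $\bar B$ has two equal rows or two equal columns, so $\Delta\neq0$ and $\|\Delta\|_{op}\ge\delta$. Since $\Delta=(I-P)B(I-Q)$, the entry $\Delta_{ab}$ is the average of $B[a,a';b,b']$ over $a'$ in the part of $a$ and $b'$ in the part of $b$. Hence there are such indices, with $a\ne a'$ and $b\ne b'$, for which $|B[a,a';b,b']|\ge1/\kappa$.

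By \eqref{eq:quad} and \eqref{eq:key}, $\ell+\eps d^2\lesssim\eps^{7/6}$. So all entries of $A$ and $C$ in the diagonal blocks are at least $1/\kappa$. Apply \eqref{eq:four} with threshold $1/\kappa$ and $(k,k',g,g')=(a,a',b,b')$. It gives $|\Theta[a,a';b,b']|\lesssim\eps$.

On the other hand $\bar B[a,a';b,b']=0$, so \eqref{eq:quad} gives $|T[a,a';b,b']|\lesssim\eps^{2/3}$. Thus $|\Gamma[a,a';b,b']|\lesssim\eps^{2/3}$. Under any relabeling, this quantity is $\sqrt\eps$ times a product of two positive integers. This is a contradiction.\qed

\subsection{Proof of Theorem \ref{thm:over}}

Again let $w=\eps^{1/3}$ and write $\approx$ for equality up to $O_\kappa(w)$. Put $S_k=\{a:A_{ka}\ge w\}$ and $\mathcal K_0=\{1,\ldots,K\}$. For $t=0,1$, let $\mathcal K_{t+1}$ consist of those $k\in\mathcal K_t$ for which every two-element subset of $S_k$ also lies in $S_{k'}$ for some other $k'\in\mathcal K_t$. Each discarded label is the only one in $\mathcal K_t$ to contain some pair. So at most $2\binom{K_0}2\le K_0^2$ labels lie outside $\mathcal K_2$. Define $S'_g$, $\mathcal G_1$ and $\mathcal G_2$ in the same way for columns.

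If $k\in\mathcal K_1$ and $a,a'\in S_k$, Lemma \ref{lem:test} shows that rows $a$ and $a'$ of $BC$ agree up to $O_\kappa(w)$. Averaging over $a'$ with weights $A_{ka'}$, and arguing likewise for columns, we get
\begin{equation}\label{eq:rows}
(BC)_{ag}\approx T_{kg}\quad(k\in\mathcal K_1,\ a\in S_k),\qquad
(AB)_{kb}\approx T_{kg}\quad(g\in\mathcal G_1,\ b\in S'_g).
\end{equation}

Now let $k\in\mathcal K_2$ and $g\in\mathcal G_2$, and take distinct $a,a'\in S_k$ and distinct $b,b'\in S'_g$. Choose other labels $k'\in\mathcal K_1$ and $g'\in\mathcal G_1$ that contain these pairs. By \eqref{eq:rows}, rows $k$ and $k'$ of $T$ agree up to $O_\kappa(w)$. Hence $|\Theta[k,k';g,g']|\ge K^{-2}-O_\kappa(w)$, and \eqref{eq:four} gives $B[a,a';b,b']\approx0$. This also holds trivially if $a=a'$ or $b=b'$.

Averaging with weights $A_{ka'}C_{b'g}$ and using \eqref{eq:rows},
\[
B_{ab}\approx(BC)_{ag}+(AB)_{kb}-(ABC)_{kg}\approx T_{kg}\qquad(a\in S_k,\ b\in S'_g).
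\]
Finally, $\mathcal E(ZBW^\top)=K^{-2}\sum_{k,g,a,b}A_{ka}C_{bg}(B_{ab}-T_{kg})^2$. The pairs $(k,g)\in\mathcal K_2\times\mathcal G_2$ contribute $O_\kappa(w)\le1/K$. The others form a fraction at most $2K_0^2/K$ of all pairs, and every squared error is at most $5$.\qed

\section{Proof of results in Section \ref{sec:free}}

\subsection{An auxiliary result}

\begin{lemma}\label{lem:cube}
Let $\nu$ be a law on $\{-1,1\}^R$ with mean $m$, covariance $\Sigma$, and relative entropy $D$ with respect to the uniform law. Then $|m|^2\le2D$ and $\|\Sigma^{1/2}-I\|_F^2=O(D)$.
\end{lemma}

\begin{proof}
We use the variational inequality $\EE_\nu f\le D+\log\EE_{\rm unif}\,e^f$. With $f(k)=m\cdot k$ it gives $|m|^2\le D+|m|^2/2$.

The Hanson--Wright inequality, in its moment generating form \citep[proof of Theorem 1.1]{rv}, provides $c_3,c_4>0$ such that
\[
\log\EE_{\rm unif}\exp(k^\top Xk-\tr X)\le c_4\|X\|_F^2\qquad\text{whenever }\|X\|_{op}\le c_3 .
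\]
Let $\omega(x)=\min(x-1,1)$, and let $S$ be the sum of $\omega(x)(x-1)$ over the eigenvalues $x$ of $\Sigma$. Take $X=t\,\omega(\Sigma)$ with $t=\min(c_3,1/(2c_4))$. Then $\|X\|_{op}\le t$, $\|X\|_F^2\le t^2S$ and $\EE_\nu(k^\top Xk-\tr X)\ge tS-t|m|^2$. Hence $tS/2\le(1+2t)D$. It remains to note that $(\sqrt x-1)^2\le\omega(x)(x-1)$ for $x\ge0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:free}}

Draw $k$ uniformly from the cube. Given $k$, draw rows $i_1,i_2,i_3$ independently with probabilities $KU_{ik}/N$. Each pair $(i_t,k)$ then has law $U/N$. Independently of these, draw $g,j_1,j_2,j_3$ in the same way from $V$. Note that $T_{kg}=\EE[Y_{i_tj_t}\mid k,g]$.

Fix $u\in[-1,1]^N$ and $v\in[-1,1]^M$, and write $\partial u=u_{i_1}-u_{i_2}$ and $\partial v=v_{j_1}-v_{j_2}$. Then
\begin{align}
\ip{Y-UTV^\top}{uv^\top}&=\EE\big[Y_{i_1j_1}(u_{i_1}v_{j_1}-u_{i_2}v_{j_2})\big]\nonumber\\
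&=\EE[Y_{i_1j_1}\,\partial u\;v_{j_2}]+\EE[Y_{i_1j_1}\,u_{i_2}\,\partial v]+\EE[Y_{i_1j_1}\,\partial u\,\partial v].\label{eq:three}
\end{align}
We show that each of the three terms is $O(\sqrt\eps+1/(R\eps))$. We will use the following fact: if $a,b$ are independent random vectors and $\EE bb^\top\preceq I$, then
\begin{equation}\label{eq:bessel}
\EE|a\cdot b|\le(\EE|a|^2)^{1/2}.
\end{equation}

\emph{Step 1: labels carry little information.} The mutual information between $i_1$ and $k$ is $J=h(U)+\log K$. Apply \eqref{eq:F} with the constant matrix $\tilde U=1/K$. The rows of $T(\tilde U,V)$ are all equal, so this matrix is orthogonal to $\Gamma$. Hence
\[
\eps J\le2+\sqrt\eps\,\EE[Y_{i_1j_1}\,k\cdot g]=2+\sqrt\eps\,\EE[Y_{i_1j_1}\,a\cdot b],
\]
where $a=\EE[k\mid i_1]$ and $b=\EE[g\mid j_1]$. Because $g$ is uniform, $\EE bb^\top\preceq\EE gg^\top=I$. Lemma \ref{lem:cube} gives $\EE|a|^2\le2J$. By \eqref{eq:bessel}, $\eps J\le2+\sqrt{2\eps J}$, and so $J\le6/\eps$.

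The rows are independent given $k$, so the mutual information between $k$ and $(i_1,i_2,i_3)$ is at most $3J$. Define
\[
m=\EE[k\mid i_1,i_2],\qquad\tilde m=\EE[k\mid i_1,i_2,i_3],\qquad\Sigma=\operatorname{Cov}(k\mid i_1,i_2).
\]
Applying Lemma \ref{lem:cube} to the conditional laws of $k$ gives
\begin{equation}\label{eq:info}
\EE|m|^2+\EE|\tilde m|^2+\EE\|\Sigma^{1/2}-I\|_F^2=O(1/\eps).
\end{equation}
The same holds for the column analogues, which we mark with primes.

\emph{Step 2: tangent directions.} Let $f(i_1,i_2,k)$ be symmetric in $i_1,i_2$, with $\EE[f\mid i_1,i_2]=0$. For $x\in\RR^N$ define
\[
H^{x,f}_{il}=U_{il}\;\EE\big[(x_{i_1}-x_{i_2})f\ \big|\ i_1=i,\ k=l\big].
\]
The row sums of this matrix vanish because $f$ is conditionally centered. Its column sums vanish because $(x_{i_1}-x_{i_2})f$ is antisymmetric in $i_1,i_2$, which are exchangeable given $k$. So $H^{x,f}$ is tangent. For every $\theta\in\RR^{K\times G}$,
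\begin{equation}\label{eq:tangent}
\ip\theta{T(H^{x,f},V)}=\EE[\theta_{kg}Y_{i_1j_1}\,\partial x\,f],\qquad\chi_U(H^{x,f})\le\EE[(\partial x)^2f^2],
\end{equation}
the second by Jensen's inequality. Column directions are built in the same way.

\emph{Step 3: the first two terms.} Let $\bar v_g=\EE[v_{j_2}\mid g]$ and $y_i=\EE[Y_{ij_1}\bar v_g]\in[-1,1]$. The first term of \eqref{eq:three} equals $\EE[y_{i_1}\partial u]=\EE[u_{i_1}\partial y]$. It therefore suffices to bound $\EE|\partial y|$.

For a coordinate $r$, take $x=y$, $f=k_r-m_r$ and $\theta_{kg}=k_r\bar v_g$, so that $\|\theta\|\le1$. Put $q_r=\EE[(\partial y)^2\Sigma_{rr}]$. By \eqref{eq:tangent} and symmetry,
\[
\ip\theta{T(H^{y,f},V)}=\EE[y_{i_1}\,\partial y\;\Sigma_{rr}]=q_r/2,\qquad\chi_U(H^{y,f})\le q_r .
\]
Then \eqref{eq:S1} gives $q_r\le4\eps$. Now $\Sigma_{rr}=1-m_r^2$. Averaging over $r$, with $s=|m|^2/R\in[0,1]$, gives $\EE[(\partial y)^2(1-s)]\le4\eps$. By \eqref{eq:info},
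\[
\EE|\partial y|\le\EE\big[|\partial y|(1-s)\big]+2\,\EE s\le2\sqrt\eps+O\Big(\frac1{R\eps}\Big).
\]
The second term of \eqref{eq:three} is bounded by exchanging rows and columns.

\emph{Step 4: the third term.} Let $\xi=Y_{i_1j_1}\partial u\,\partial v$, so that $|\xi|\le4$. Since $U$ is positive, $\Sigma$ is invertible. Define the whitened labels
\[
\phi=\Sigma^{-1/2}(k-m),\qquad\phi'=\Sigma'^{-1/2}(g-m').
\]
For each $r$, apply \eqref{eq:S2} to $H^{u,\phi_r}$ and to the column direction built from $v$ and $\phi'_r$. Both values of $\chi$ are at most $4$, so $|\EE[\Theta_{kg}\phi_r\phi'_r\,\xi]|\le4\eps$. Summing over $r$,
\begin{equation}\label{eq:sum}
\Big|\sqrt\eps\;\EE\big[(k\cdot g)(\phi\cdot\phi')\,\xi\big]+\EE\big[T_{kg}(\phi\cdot\phi')\,\xi\big]\Big|\le4\eps R .
\end{equation}

In the first expectation, condition on $i_1,i_2,j_1,j_2$, which determine $\xi$. The labels remain independent, and $\EE[k\phi^\top\mid i_1,i_2]=\Sigma^{1/2}$. So the conditional mean of $(k\cdot g)(\phi\cdot\phi')$ is
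\[
\tr(\Sigma^{1/2}\Sigma'^{1/2})=R-\tfrac12\Big(|m|^2+|m'|^2+\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F^2\Big),
\]
where we used $\tr\Sigma=R-|m|^2$. By \eqref{eq:info}, the first expectation is $R\,\EE\xi+O(1/\eps)$.

In the second expectation we may replace $T_{kg}$ by $Y_{i_3j_3}$. Conditioning on all six indices turns it into $\EE[Y_{i_3j_3}(\psi\cdot\psi')\,\xi]$, where $\psi=\EE[\phi\mid i_1,i_2,i_3]$ and $\psi'$ is its column analogue. By Jensen's inequality $\EE[\psi\psi^\top\mid i_1,i_2]\preceq I$, and likewise for $\psi'$. Moreover
\[
\psi=(\tilde m-m)+(I-\Sigma^{1/2})\psi .
\]
Therefore
\[
\EE|\psi|^2\le2\,\EE|\tilde m-m|^2+2\,\EE\|I-\Sigma^{1/2}\|_F^2=O(1/\eps).
\]
By \eqref{eq:bessel}, the second expectation is $O(1/\sqrt\eps)$.

Inserting both estimates in \eqref{eq:sum} gives $\sqrt\eps\,R\,|\EE\xi|\le4\eps R+O(1/\sqrt\eps)$. That is, $|\EE\xi|\le4\sqrt\eps+O(1/(R\eps))$.\qed

\subsection{Proof of Corollary \ref{cor:oracle}}

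Write $\hat Y=UTV^\top$ and $\eta=\cut{Y-Y^0}$. Since $\|T\|^2=\ip Y{\hat Y}$,
\[
\mathcal E(Y^0)=\ip{Y^0-\hat Y}{Y^0-F}+\ip{Y^0-\hat Y}{F}+\ip{Y-Y^0}{\hat Y}.
\]
The first term is at most $\frac12\mathcal E(Y^0)+\frac12\|Y^0-F\|^2$. The matrices $F$ and $\hat Y$ are sums of $K_0$ and $K$ matrices $uv^\top$ whose factors have entries in $[-1,1]$. So the other two terms are at most $K_0(\eta+2c_1R^{-1/3})$ and $K\eta$. Rearranging gives the claim.\qed

\subsection{Proof of Proposition \ref{prop:lower}}

(a) Let $n=\lceil24\log K\rceil$. Index the rows and columns by $\{-1,1\}^n$, and set $Y_{ij}=\operatorname{sign}(i\cdot j)$. Draw $(i,k)$ and $(j,g)$ independently with laws $U/N$ and $V/M$. Testing against the $n$ pairs of matching coordinate functions and summing,
\[
n\cut{Y-UTV^\top}\ge\EE|i\cdot j|-\EE\big[T_{kg}\;\EE[i\mid k]\cdot\EE[j\mid g]\big].
\]
By H\"older's inequality and $\EE(i\cdot j)^4\le3n^2$, the first term is at least $\sqrt{n/3}$. The mutual information between $i$ and $k$ is at most $\log K$. So Lemma \ref{lem:cube} and \eqref{eq:bessel} bound the second term by $\sqrt{2\log K}\le\frac12\sqrt{n/3}$. The cut norm is thus at least $1/(2\sqrt{3n})$.

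(b) Take the constant responsibilities $U=1/K$ and $V=1/G$. All row and column sums of $Y$ vanish, so $\Theta$, $T(H,V)$ and $T(U,H')$ are zero for all $H,H'$. The point is stationary and \eqref{eq:hess} is positive definite there. Its fitted matrix is $0$, while $\cut Y=1$.\qed

\end{document}
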